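# Learning Fine Morphisms from Random Text Needs No Alignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training data for a local transduction do not say which input symbol produced which output symbol, and this omission makes the consistency problem for fine morphisms NP-complete. We ask how much data the missing alignment is worth when the input is random. The answer is almost none. Take any memoryless source and any fine morphism under which deletion and at least two output symbols each have constant probability. From one unaligned pair with $N$ input letters, a polynomial-time learner achieves, up to a constant factor, the error left by $(1-\xi)N$ aligned letters, for any fixed $\xi>0$. The constant does not depend on the alphabets or the source. For a uniform source on $n$ letters, a text of length $O(n)$ suffices for any fixed accuracy, and recovery of the alignment has a sharp threshold at $\frac12 n\ln n$: it is efficient above the threshold and impossible below.

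**Keywords:** Machine learning, fine morphisms, alignment, average-case complexity, missing mass, sharp thresholds

## 1. Introduction

Systems that learn to convert strings into strings usually begin by guessing which parts of each input correspond to which parts of its output. The common method alternates between aligning the data under the current model and estimating the model from the current alignment (Ristad and Yianilos, 1998; Bisani and Ney, 2008). It may stop at a local optimum, and alignments supplied by hand can improve the results considerably (Eger, 2015).

Jansche (2004) located the difficulty in the simplest case. A *fine morphism* replaces each letter by one symbol or deletes it. With aligned data it can simply be read off. With unaligned data, deciding whether a consistent fine morphism exists is NP-complete.

This paper asks what the alignment is worth on random text. How much more data does an efficient learner need when the alignment is withheld? One might expect a large gap. After $t$ letters the position in the output is uncertain by about $\sqrt t$, so a word of length $N$ seems to offer only about $\sqrt N$ usable observations. For $n$ letters this suggests $N\approx n^2$, whereas $N\approx n$ suffices with an alignment.

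Our main result is that there is no such gap. An alignment known to within $2B$ positions carries just enough information to compute one known to within $B$ positions, and the same data can be reused at every scale. The resulting learner nearly matches the aligned one on every memoryless source, without knowing the source.

Section 2 states the problem and relates it to earlier work. Section 3 constructs the learner, proves the main result (Theorem 7), and derives the threshold (Theorem 8). Section 4 discusses what remains open.

## 2. The learning problem

### 2.1. Fine morphisms and alignments

Let $\Sigma$ and $\Gamma$ be finite alphabets, whose elements we call *letters* and *symbols*, respectively. A function $f:\Sigma\to\{\varepsilon\}\cup\Gamma$ extends to a fine morphism $f^*:\Sigma^*\to\Gamma^*$.

DEFINITION 1 (Padding). Let $x\in\Sigma^N$ and $y=f^*(x)$. A *padding* is a sequence $z_1,\dots,z_N$ over $\{\varepsilon\}\cup\Gamma$ whose product is $y$. The *true padding* is $f(x_1),\dots,f(x_N)$.

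An alignment is the same thing as a padding. For ⟨knee⟩ and /ni/, two of the six paddings are $(\varepsilon,\mathrm n,\mathrm i,\varepsilon)$ and $(\mathrm n,\varepsilon,\varepsilon,\mathrm i)$.

### 2.2. Random instances

A *source* is a probability distribution $p$ on $\Sigma$. We call $p(Z)=\sum_{\sigma\in Z}p_\sigma$ the *mass* of $Z$.

DEFINITION 2 (Balance). The pair $\langle p,f\rangle$ is *$\alpha$-balanced* if $\varepsilon$ and at least two symbols of $\Gamma$ each have a preimage of mass at least $\alpha$.

Some condition on the output is needed. If only one symbol is used, then $y$ reveals nothing but its length.

PROBLEM 1 (Fine Morphism Recovery). *Instance:* One pair $\langle x,f^*(x)\rangle$, where $x$ consists of $N$ independent letters drawn from $p$, and the balanced pair $\langle p,f\rangle$ is unknown. *Task:* Find $\hat f$ with small error $\mathrm{err}(\hat f)=p\{\sigma:\hat f(\sigma)\ne f(\sigma)\}$.

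A dictionary of random words of prescribed lengths reduces to this problem by concatenation. Our results therefore hold for such dictionaries, with $N$ the total input length.

DEFINITION 3 (Missing mass). Let $M(N)=\sum_\sigma p_\sigma e^{-Np_\sigma}$.

This is the expected mass of the letters absent from a text of Poisson length with mean $N$ (see Good, 1953). Even aligned data do not show the values of those letters, so $M$ is our benchmark.

### 2.3. Known approaches

Counting gives one linear equation per word for the indicator of the deleted letters. This requires about $|\Sigma|$ words, however long they are. For a single pair, finding a morphism is NP-complete in general (Ehrenfeucht and Rozenberg, 1979).

The closest work we know is that of Haghighatshoar and Caire (2018). They recover a real vector from an unknown subsequence of Gaussian measurements by alternating minimization. Their analysis rests on a union bound over all alignments, which confines it to a small fraction of deletions. We use such a bound at one resolution at a time, and can allow any constant deletion rate.

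Three further ideas are borrowed.

- Holden et al. (2018) align a string with a randomly shortened copy by comparing signs of block sums, and Chase and Peres (2021) refine such alignments successively. There the correspondence between symbols is known.
- In place of that correspondence we use repeated letters, in the spirit of the index of coincidence (Friedman, 1922).
- Improving an approximate solution by local voting is a standard plan for planted problems (Alon and Kahale, 1997).

## 3. Average-case complexity

### 3.1. Classes and rigidity

Fix $\alpha>0$ and $0<\xi\le\frac14$, and assume that $\langle p,f\rangle$ is $2\alpha$-balanced. The phrase *with high probability* (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$, uniformly in the alphabets, $p$ and $f$.

The learner gives *class* $+$ to the most frequent symbol of $y$, class $-$ to all other symbols, and class $0$ to $\varepsilon$. A letter has the class of its image. The variances of the symbol counts sum to at most $N$, so w.h.p. all counts are within $N^{2/3}$ of their means. The chosen symbol then has a preimage of mass at least $\alpha$. There are at most $1/\alpha$ such symbols, so we may analyze each fixed choice and add up failure probabilities and expected errors.

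From now on the classes are fixed, with masses $p_0,p_+,p_-\ge\alpha$. Let $c_t$ be the class of $x_t$, and let $N_i$ be the number of positions of class $i$. W.h.p. $N_i=(1+o(1))Np_i$. A sequence of classes *spells* the word of signs obtained by removing its zeros. We use two descriptions of the randomness.

1. Positions are *kept* (not deleted) independently with probability $\kappa=p_++p_-$. The kept positions receive in order the terms $s_1,s_2,\dots$ of an independent i.i.d. sequence of signs $(s_l)_{l\in\mathbb Z}$.
2. Given $c$, the letters are independent, and $x_t$ equals a letter $\sigma$ of class $c_t$ with probability $p_\sigma/p_{c_t}$.

DEFINITION 4 (Excursion). Let $I$ be an interval of at least two positions. A sequence $c'\in\{0,+,-\}^I$ is an *excursion* if it spells the same word as $c$ does on $I$, but on no proper nonempty prefix of $I$ has the same number of nonzero entries as $c$.

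An excursion differs from $c$ at both ends of $I$.

THEOREM 1. *There are $\beta_0,\gamma>0$, depending only on $\alpha$, with the following property. For an interval $I$ of length $\ell$, except with probability $3e^{-\gamma\ell}$, no sequence within Hamming distance $\beta_0\ell$ of $c|_I$ is an excursion or spells the negative of the word spelled by $c|_I$.*

*Proof.* Condition on the set of kept positions. Since $\kappa\ge2\alpha$, at least $\alpha\ell$ of them lie in $I$, except with probability $e^{-2\alpha^2\ell}$. There are at most $(2e/\beta_0)^{\beta_0\ell}$ ways to choose where $c'$ differs from $c$ and which of those entries of $c'$ are zero. Fix one.

An unchanged kept position has a rank $l$ among the nonzero entries of $c|_I$ and a rank $l'$ in $c'$. It forces the signs of ranks $l$ and $l'$ in $c|_I$ to be equal in the first case and opposite in the second. In the first case $l\ne l'$ by Definition 4. In the second case $l=l'$ is unsatisfiable.

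So we may assume that $l\mapsto l'$ is an increasing partial map without fixed points. The constraints then form disjoint paths with at least $(\alpha-\beta_0)\ell$ edges. Each sign has probability at most $1-\alpha$, so all constraints hold with probability at most $e^{-\alpha(\alpha-\beta_0)\ell}$. Take $\gamma=\alpha^2/2$ and $\beta_0$ small. □

### 3.2. Approximate recovery

In this subsection implied constants depend only on $\alpha$. Let $B_0$ and $K$ be large integer constants. The *scales* are the numbers $B=B_0,2B_0,4B_0,\dots$ with $N/B^2\ge\ln N$. At scale $B$ we cut the input into *blocks* of $B$ positions and *segments* of $B$ blocks; the last of each may be shorter. There are $m=\lceil N/B^2\rceil$ segments.

DEFINITION 5 (Probe). Choose a slope $\kappa'\in\{0,1/N,\dots,1\}$, a threshold $T\in\{0,\dots,5B\}$, and integer offsets $k_1=0,k_2,\dots,k_m$ with $\sum_j|k_{j+1}-k_j|\le2m$. A block of segment $j$ that starts after position $u$ has the *window*

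$$(b-B,\ b+4B],\qquad b=\lfloor\kappa'u\rfloor+k_jB.$$

Its *value* is 1 if more than $T$ positions of $y$ in the window have class $+$, and 0 otherwise. Give each input position the value of its block, and subtract the mean over all positions. The resulting vector $g$ is a *probe*, and $\mathcal G_B$ is the set of all probes at scale $B$.

The number of offset sequences is at most $4^m(\sum_{d\in\mathbb Z}2^{-|d|})^{m-1}=12^m/3$. Hence

$$|\mathcal G_B|\le N^212^m\le e^{5m}.$$

Write $\bar g_i$ for the mean of $g$ over the positions of class $i$, so that $\sum_iN_i\bar g_i=0$. Put $a=\alpha^2/200$.

THEOREM 2. *If $B_0$ is large enough, then w.h.p. at every scale $B$:*

*(a) every $g\in\mathcal G_B$ has $\bar g_0=O(1/B)$;*

*(b) some $g\in\mathcal G_B$ has $\bar g_+\ge2a/\sqrt B$.*

*Proof.* (a) Consider the probes built from the sign words $s_1\cdots s_l$ for all $l\le N$. There are at most $e^{7m}$ of them, they include $\mathcal G_B$, and they are independent of the set of kept positions. For each, $N_0\bar g_0=\sum_tg_t\mathbf 1[c_t=0]$ has mean zero. By Hoeffding's inequality it exceeds $2\sqrt{mN}$ in absolute value with probability at most $2e^{-8m}$. Take a union bound over probes and scales.

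(b) Let $P(t)$ count the kept positions up to $t$, and put $\Delta(t)=P(t)-\kappa t$ and $\varphi=p_+/\kappa$. Choose

$$\kappa'=\lfloor\kappa N\rfloor/N,\qquad T=\lfloor5B\varphi\rfloor,\qquad k_j=\lfloor\Delta((j-1)B^2)/B\rfloor .$$

The increments of $\Delta/B$ over segments are independent, with second moment at most $1/4$. By Chebyshev's inequality the offsets are admissible except with probability $1/m$.

Call a full segment *steady* if $\Delta$ stays within $B$ of its initial value throughout. By Kolmogorov's inequality this has probability at least $3/4$. So at least half the full segments are steady, except with probability $O(1/m)$. These failure probabilities sum to $O(1/\ln N)$ over the scales. Also $\max_t|\Delta(t)|\le\sqrt N\ln N$ w.h.p. Condition on a set of kept positions with all these properties.

The *image* of the block $(u,u']$ is $(P(u),P(u')]$. In a steady segment $-B\le P(u)-b<2B+2$, so each image lies in its window. A steady segment has at least $\kappa B^2-B\ge\alpha B^2$ kept positions. Hence the overlaps of the images with their own windows have total size at least $\alpha N/4$.

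Put $Y_l=\mathbf 1[s_l=+]-\varphi$ and

$$S=\sum_{\text{blocks}}(\text{value of the block})\sum_{l\in\text{image}}Y_l .$$

For the moment, read the windows in the infinite sequence $(s_l)$. Let $X$ be the sum of $Y_l$ over a window, so that the value of its block is $\mathbf 1[X>0]$. We have $\mathbb EX^2\ge5B\alpha/2$ and $\mathbb EX^4\le4(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge\frac12(\mathbb EX^2)^{1/2}$. By symmetry, for $l$ in the window,

$$\mathbb E\big[\mathbf 1[X>0]\,Y_l\big]=\frac{\mathbb E|X|}{10B}\ge\frac{\sqrt\alpha}{13\sqrt B}.$$

For other $l$ this expectation is zero. Thus $\mathbb ES\ge3aN/\sqrt B$.

The window and image of a block lie within $O(\sqrt N\ln N)$ of $\kappa u$. So each term of $S$ is independent of all but $O(\sqrt N\ln N/B)$ others. Each term has second moment at most $B$, whence $\operatorname{Var}S=O(N^{3/2}\ln N/B)$. It follows that $S\ge\frac52aN/\sqrt B$, except with probability $O(\ln N/\sqrt N)$.

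Reading the windows in the finite word $y$ affects only $O(\sqrt N\ln N)$ positions near the ends. Centering the probe changes $S$ by at most $|\sum_{l\le|y|}Y_l|$, which is $O(\sqrt N\ln N)$ w.h.p. Both changes are $o(N/\sqrt B)$, because $B\le\sqrt N$. After centering, the sum equals $N_+\bar g_++\varphi N_0\bar g_0$. Part (a) now gives the claim. □

The learner cannot compute $\bar g_+$, because it does not know the classes. It does know that equal letters have equal classes.

DEFINITION 6 (Coincidence form). Let $d_\sigma$ be the number of occurrences of $\sigma$ in $x$, and let $g[\sigma]$ be the mean of $g$ over them. Call $\sigma$ *frequent* if $d_\sigma\ge K$. Define

$$Q(g,h)=\frac1N\sum_{\sigma\text{ frequent}}\frac1{d_\sigma-1}\sum_{\substack{t\ne t'\\x_t=x_{t'}=\sigma}}g_th_{t'}.$$

Let $\pi_i$ be the fraction of all positions that have class $i$ and carry a frequent letter. Put $A=\pi_++(N_+/N_-)^2\pi_-$.

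THEOREM 3. *W.h.p., for every scale $B$ and all probes $g,h$ at scale $B$ or $2B$,*

$$Q(g,h)=A\,\bar g_+\bar h_++O\Big(\frac{|\bar g_+|+|\bar h_+|}B+\frac1{B^2}+\frac1{B\sqrt K}\Big),\tag{1}$$

$$\frac1N\sum_{\sigma\text{ frequent}}d_\sigma\big(g[\sigma]-\bar g_{\mathrm{class}(\sigma)}\big)^2=O\Big(\frac1{B^2}+\frac1{B\sqrt K}+\frac1K\Big).\tag{2}$$

*Proof.* Condition on $c$, which fixes the probes. Fix $g,h$, and put $\tilde g_t=g_t-\bar g_{c_t}\in[-1,1]$, and likewise for $h$. Let $U_i(g)$ be the sum of $\tilde g_t$ over positions of class $i$ with a frequent letter. For frequent $\sigma$ let

$$X_\sigma=\frac{(\sum\tilde g_t)(\sum\tilde h_t)-\sum\tilde g_t\tilde h_t}{d_\sigma-1},$$

where the sums run over the occurrences of $\sigma$. Expanding gives

$$Q(g,h)=\sum_i\pi_i\bar g_i\bar h_i+\frac1N\sum_i\big(\bar g_iU_i(h)+\bar h_iU_i(g)\big)+\frac1N\sum_\sigma X_\sigma.\tag{3}$$

The *type* of position $t$ is $(c_t,g_t,h_t)$. There are at most 12 types, and the quantities in (3) depend only on how often each letter occurs at each type. Replace these multinomial counts by independent Poisson variables with the same means. We recover the original law by conditioning on the correct total for every type, an event of probability at least $(e\sqrt N)^{-12}\ge e^{-18m}$.

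In the Poisson model, condition on the numbers $d_\sigma$. Only values with $\sum d_\sigma=N$ matter. The occurrences can now be regarded as independent uniform draws from the positions of the appropriate class. Hence each $\tilde g$ and $\tilde h$ has mean zero, and the $X_\sigma$ are independent with mean zero. Hoeffding's inequality, applied to the two factors, gives $\Pr(|X_\sigma|>2u+2)\le4e^{-u/2}$.

By Bernstein's inequality, a sum of $k$ independent centered variables with such tails is $O(\sqrt{ku}+u)$ in absolute value, except with probability $2e^{-u}$ (Vershynin, 2018, Theorem 2.8.1). Here $k\le N/K$. Using Hoeffding's inequality for the $U_i$, we find that except with probability $e^{-30m}$,

$$\sum_\sigma X_\sigma=O\big(\sqrt{Nm/K}+m\big),\qquad U_i(g),\,U_i(h)=O\big(\sqrt{Nm}\big).$$

There are at most $4e^{10m}$ pairs of probes. In the original model these bounds therefore hold for all pairs, except with probability $4e^{-2m}\le4/N^2$.

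Substitute them into (3), together with $m\le2N/B^2$, $\bar g_0=O(1/B)$ and $\bar g_-=-(N_+/N_-)\bar g_++O(1/B)$, and the same for $h$. This gives (1). For (2), take $h=g$ and note that $(\sum\tilde g_t)^2/d_\sigma\le X_\sigma+2$. □

For good probes the main term of (1) has order $1/B$, and the noise has order $1/(B\sqrt K)$. Their ratio does not depend on the scale. This is why a constant number of occurrences per letter is enough.

A *labeling* is a function $\chi:\Sigma\to\{0,+,-\}$. The *cost* of a padding $z$ is the number of $t$ at which the class of $z_t$ differs from $\chi(x_t)$. The *loss* of $\chi$ is the least cost of a padding. It can be computed by the usual dynamic program over pairs of prefixes.

DEFINITION 7 (Refinement).

1. At the largest scale, choose the probe $g$ that maximizes $Q(g,g)$.
2. At each smaller scale $B$ in turn, replace $g$ by the $h\in\mathcal G_B$ that maximizes $|Q(g,h)|$.
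3. Put $\tau=\alpha a/(8\sqrt{B_0})$. Label a frequent letter $+$ if $g[\sigma]>\tau$ and $-$ if $g[\sigma]<-\tau$. Label all other letters $0$.
4. Return this labeling or its negative, whichever has smaller loss.

Step 1 examines polynomially many probes, since there $m\le4\ln N+1$. In step 2, fix the slope and the threshold. Then $Q(g,h)$ is linear in the block values of $h$, so it is a sum of terms each depending on one offset. Its maximum and minimum are found by dynamic programming over the segment, its offset, and the variation used so far. Refinement thus takes polynomial time.

THEOREM 4. *For every $0<\delta\le\min(\alpha,\beta_0)/2$ there are $B_0$ and $K$ for which the following holds w.h.p. If at most $\delta N/2$ positions carry infrequent letters, then refinement gives the wrong class to the letters at no more than $\delta N$ positions.*

*Proof.* The hypothesis gives $A\ge\alpha/2$. We show that the probe chosen at scale $B$ has $|\bar g_+|\ge a/\sqrt B$.

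Put $u=\sqrt B|\bar g_+|/a$, $v=\sqrt B|\bar h_+|/a$ and $Q'=BQ/(Aa^2)$. For large $B_0$ and $K$, the error term of (1) contributes at most $(u+v+1)/15$ to $Q'(g,h)$.

In step 1, $Q'(g,g)$ is therefore within $(u^2+1)/5$ of $u^2$. Some probe has $u\ge2$ by Theorem 2, so the maximizer has $u\ge1$.

In step 2 we have $u\ge1/\sqrt2$ by induction, so $|Q'(g,h)|/u$ is within $(v+1)/5$ of $v$. A probe with $v\ge2$ makes this quantity at least $7/5$. Hence the maximizer has $v\ge1$.

At scale $B_0$, if $B_0$ is large, it follows that $|\bar g_0|\le\tau/2$, and that $\bar g_+$ and $\bar g_-$ have opposite signs and absolute values at least $2\tau$. For one of the two labelings in step 4, call it $\chi$, a frequent letter is therefore mislabeled only if $g[\sigma]$ is at least $\tau/2$ from its class mean. By (2), such letters occupy a fraction $O(1/B_0+1/\sqrt K+B_0/K)$ of the positions. Choose $B_0$ and then $K$ to make this at most $\delta/2$.

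So $\chi$ is wrong at no more than $\delta N$ positions, and its loss is at most $\delta N$. Suppose $-\chi$ also had a padding of cost at most $\delta N$. Negating the classes of that padding would give a sequence within distance $2\delta N$ of $c$ that spells the negative word. Theorem 1 excludes this w.h.p., so step 4 returns $\chi$. □

### 3.3. Exact recovery

DEFINITION 8 (Voting). Given a labeling $\chi$, a *round* proceeds as follows. For each position $t$, find a padding $z$ of least cost when position $t$ is not counted. The *vote* of $t$ is $z_t$. Let $\hat f(\sigma)$ be the most common vote among the occurrences of $\sigma$, or $\varepsilon$ if there are none. The classes of the values of $\hat f$ form the next labeling. Ties are broken arbitrarily.

The learner runs refinement, then $\lceil\log_2N\rceil+1$ rounds, and returns the last $\hat f$.

For the analysis, put $\lambda=\ln(4/\xi)$, $\theta=\xi/(4\lambda)$ and $\eta=\theta/100$. Choose $\beta\le\beta_0$ so small that $\sum_{\ell\ge2/\beta}3\ell e^{-\gamma\ell}\le\alpha\xi^2/64$, and put $D=\lceil8/\beta\rceil$.

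DEFINITION 9 (Firm positions). An interval $I$ is *slippery* if it has an excursion within distance $\beta|I|$ of $c|_I$. A position is *firm* if it lies in no slippery interval.

For $Z\subseteq\Sigma$, a *$Z$-position* is one that carries a letter of $Z$. Let $d(Z)$ count the $Z$-positions. Let $\mathrm{cp}(Z)$ count those that have another $Z$-position among the preceding $D$ positions.

THEOREM 5. *Let $W$ be the set of letters mislabeled by $\chi$, and let $Z\supseteq W$. At most $6d(W)/\beta$ firm positions vote wrongly, and at most $8\,\mathrm{cp}(Z)$ of these are $Z$-positions.*

*Proof.* Suppose $t$ votes wrongly, using the padding $z$. Cut the input at every point where $z$ and the true padding have produced equally many symbols. On a piece of length one they agree. So $t$ lies in a piece $I$ on which the classes of $z$ form an excursion.

Let $j$ be the number of $W$-positions in $I\setminus\{t\}$. Replacing $z$ on $I$ by the true padding gives another padding. By optimality, $z$ costs at most $j$ on $I\setminus\{t\}$. Hence

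$$\text{the excursion differs from }c|_I\text{ in at most }2j+1\text{ places.}\tag{4}$$

It differs in at least two places, so $j\ge1$. If $t$ is firm, then $|I|<(2j+1)/\beta\le3j/\beta$.

Cover the firm positions that vote wrongly by a minimal family of these intervals. No position is covered more than twice, and the first bound follows.

Now suppose $t$ is also a $Z$-position. Then $I$ contains $k\ge j+1\ge2$ $Z$-positions, and $|I|<2k/\beta\le4(k-1)/\beta$. At least half of the $k-1$ gaps between them are thus at most $D$. So $I$ contains at least $k/4$ positions counted by $\mathrm{cp}(Z)$. A minimal cover gives the second bound. □

Let $\Lambda$ be a large constant. Call $\sigma$ *heavy* if $Np_\sigma\ge\Lambda$, and let $L$ be the set of all other letters. There are at most $N/\Lambda$ heavy letters. Put $\delta_1=(\eta/(2e(D+1)))^2$.

THEOREM 6. *Let $\Lambda\ge6(D+1)/\eta$. W.h.p., $\mathrm{cp}(Z)\le\eta Np(Z)$ for every $Z$ of mass at most $\delta_1$ that has the form $Z_0$ or $Z_0\cup L$, where $Z_0$ is a nonempty set of heavy letters.*

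*Proof.* Put $\rho=p(Z)$, $\nu=N/\Lambda$ and $k=\lfloor\nu\rho\rfloor$. Then $1\le|Z_0|\le k$ and $\rho\le2k/\nu$.

A position contributes to $\mathrm{cp}(Z)$ with probability at most $D\rho^2$. Within a residue class modulo $D+1$ the contributions are independent, with total mean at most $2N\rho^2$. If the bound fails, some residue class contributes more than $u=\eta N\rho/(D+1)\ge6k$. By Chernoff's bound, this happens for a given residue class with probability at most

$$(2eN\rho^2/u)^u\le\rho^{u/2}\le\rho^{3k}\le\big(\delta_1(2k/\nu)^2\big)^k.$$

At most $2(e\nu/k)^k$ sets $Z$ have a given $k$. The total failure probability is at most $2(D+1)\sum_{1\le k\le\nu}(4e\delta_1k/\nu)^k=O(1/\nu)$. □

We can now prove the main result.

THEOREM 7. *For all $\alpha>0$ and $0<\xi\le\frac14$ there are a constant $C$ and a deterministic polynomial-time learner with the following properties. Let $\langle p,f\rangle$ be any $2\alpha$-balanced pair, and put $\mu=M((1-\xi)N)$.*

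*(a) There is an event $\mathcal E$ of probability $1-o(1)$ such that $\mathbb E[\mathrm{err}(\hat f)\,\mathbf 1_{\mathcal E}]\le C\mu$.*

*(b) If $\mu\le N^{-1/2-\xi}$, then w.h.p. $\hat f$ agrees with $f$ on every letter of $x$. In particular, $\hat f$ is consistent with the data and yields the true padding.*

*Proof.* Implied constants may now depend on $\alpha$ and $\xi$. Put $\delta_2=\beta\theta\delta_1/200$ and $\delta=\min(\theta\delta_2,\alpha/2,\beta_0/2)$. Take $B_0$ and $K$ from Theorem 4, and then take $\Lambda$ sufficiently large.

Write $q_\sigma=e^{-(1-\xi)Np_\sigma}$, so that $\mu=\sum p_\sigma q_\sigma$ and $p(L)\le e^\Lambda\mu$. If $e^\Lambda\mu>\delta/8$, then (a) is trivial for large $C$, and (b) is vacuous for large $N$. So assume $p(L)\le\delta/8$.

*Weak letters.* Call $c$ *regular* if both of the following hold:

- no slippery interval is longer than $(3/\gamma)\ln N$;
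- each class $i$ has at least $(1-\xi^2/16)Np_i$ firm positions and at most $(\xi^2/16)Np_i$ others.

The first holds w.h.p. by Theorem 1. A slippery interval has length at least $2/\beta$, so a position lies in one with probability at most $\alpha\xi^2/64$. Lying in a slippery interval of logarithmic length depends only on entries of $c$ within distance $O(\ln N)$. Chebyshev's inequality now shows that $c$ is regular w.h.p.

The *score* of $V\subseteq\Sigma$ is the number of firm $V$-positions minus the number of other $V$-positions. Given a regular $c$, independence of the letters yields

$$\mathbb E\,e^{-\lambda\,\mathrm{score}(V)}\le\exp\Big(Np(V)\big[-(1-\tfrac{\xi^2}{16})(1-e^{-\lambda})+\tfrac{\xi^2}{16}e^\lambda\big]\Big).$$

By Markov's inequality and the choice of $\lambda$ and $\theta$,

$$\Pr\big(\mathrm{score}(V)\le\theta Np(V)\mid c\big)\le e^{-(1-\xi)Np(V)}.\tag{5}$$

Call $\sigma$ *weak* if $\sigma\in L$ or its score is at most $\theta Np_\sigma$. Let $R$ be the set of weak letters, and put $r=p(R)$. Prescribing the letter at one position multiplies the exponential moment by at most $e^{2\lambda}$. Applying the same estimate to the heavy part of $V$ therefore gives

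$$\Pr(V\subseteq R\mid c\text{ and the letters at }j\text{ given positions})\le e^{2\lambda j+\Lambda|V|}\prod_{\sigma\in V}q_\sigma.\tag{6}$$

In particular, $\mathbb E[r\mid c]\le e^\Lambda\mu$ for regular $c$.

*Typical instances.* For large $\Lambda$ the following hold w.h.p.

(i) At most $\delta N/2$ positions carry infrequent letters. Their expected fraction is at most $p(L)+2^Ke^{-\Lambda/4}\le\delta/4$. Changing one letter changes their number by at most $2K$, so the bounded differences inequality applies.

(ii) $r\le\delta_2$. Apply (5) to each of the at most $2^{N/\Lambda}$ sets of heavy letters of mass at least $\delta_2/2$.

(iii) $d(Z)\le N(p(Z)+\delta_2)$ for all $Z\supseteq L$. By Hoeffding's inequality this fails with probability at most $2^{N/\Lambda}e^{-2\delta_2^2N}$.

Let $\mathcal E$ be the event that $c$ is regular and that (i)–(iii) and the conclusions of Theorems 4 and 6 hold.

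*Part (a).* Assume $\mathcal E$. Consider a round that starts with the mislabeled set $W$ and produces a function that is wrong on the set $W'$. The next mislabeled set is contained in $W'$. Put $w=p(W\setminus R)$ and $w'=p(W'\setminus R)$.

A letter that is not weak occurs more than $\theta Np_\sigma$ times. So initially $w\le\delta/\theta\le\delta_2$. We claim that $w\le\delta_2$ implies

$$w'\le(w+r)/2.\tag{7}$$

Let $\sigma\in W'\setminus R$. At least half its votes are wrong, and its score exceeds $\theta Np_\sigma$. Hence

$$\text{more than }\theta Np_\sigma/2\text{ firm occurrences of }\sigma\text{ vote wrongly.}\tag{8}$$

By (ii) and (iii), $d(W)\le d(W\cup R)\le3\delta_2N$. The first bound of Theorem 5 now shows that $p_\sigma<\delta_1/4$.

If (7) fails, take a minimal $V\subseteq W'\setminus R$ with $p(V)>(w+r)/2$, and put $Z=W\cup R\cup V$. Then $p(Z)<3p(V)$. By minimality, $p(Z)\le3\delta_2+\delta_1/4\le\delta_1$. Theorems 5 and 6 together with (8) give

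$$\theta Np(V)/2<8\,\mathrm{cp}(Z)\le24\eta Np(V).$$

This contradicts $\eta=\theta/100$ and proves (7).

By (7) and (ii), the condition $w\le\delta_2$ persists, and in the last round $w'\le r+1/N$. Either $w'=0$ or $w'\ge\Lambda/N\ge2/N$, so $w'\le2r$. Thus $\mathrm{err}(\hat f)\le3r$ on $\mathcal E$, and (a) follows.

*Part (b).* Put $p^*=10\ln N/N$. By (6), w.h.p. no letter of mass above $p^*$ is weak, so we count only weak letters of mass at most $p^*$ below. Call a position weak if its letter is weak. Two further properties hold w.h.p.

(iv) Any two weak positions are more than $\ln^2N$ apart. By (6), the expected number of violating pairs is $O(N\ln^2N\,(\mu^2+p^*\mu))=o(1)$. The two terms account for distinct and equal letters.

(v) Every $\sigma\notin R$ has at most $\eta Np_\sigma$ occurrences within distance $D$ of a weak position.

To prove (v), note that the expected number of weak positions is $O(N\mu)=o(\sqrt N)$. By Markov's inequality this settles all $\sigma$ with $p_\sigma\ge N^{-1/2}$ at once.

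Let $\sigma$ be any other heavy letter. Put $k=\lceil2/\xi\rceil$, and require $\Lambda\ge2Dk/\eta$. A violation provides $k$ weak positions, each within distance $D$ of an occurrence of $\sigma$. Under (iv) these $2k$ positions are distinct. Group the $k$ weak positions by their letters, and bound the expected number of such configurations using (6). A group of size $j$ contributes a factor of order

$$\sum_{\sigma':\,p_{\sigma'}\le p^*}(Np_\sigma p_{\sigma'})^jq_{\sigma'}\le\sqrt N\mu\,(\sqrt Np^*)^{j-1}\le N^{-\xi j}.$$

There are boundedly many groupings, so the expectation is $O(N^{-\xi k})=O(N^{-2})$. Summing over the heavy letters proves (v).

By (iv), no two weak positions are within distance $D$, and no position is within distance $D$ of two of them. So (v) gives, for every $Z_0$ disjoint from $R$,

$$\mathrm{cp}(Z_0\cup R)\le\mathrm{cp}(Z_0)+\eta Np(Z_0).$$

Suppose $w'>w/2$. Repeat the proof of (7) with $V$ minimal subject to $p(V)>w/2$, with $Z_0=(W\setminus R)\cup V$, and with $Z=Z_0\cup R$. Applying Theorem 6 to $Z_0$ gives $\theta Np(V)/2<48\eta Np(V)$, again a contradiction. Hence $w'\le w/2$. The last round therefore starts with $W\subseteq R$ and makes no error outside $R$.

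Finally, suppose a weak position votes wrongly in that round. The interval $I$ of (4) then contains $j\ge1$ other weak positions, so $|I|>j\ln^2N$ by (iv). By (4), $I$ is slippery for large $N$. This contradicts the regularity of $c$. □

### 3.4. Consequences

Since $p_\sigma e^{-Np_\sigma}\le1/(eN)$, the bound in Theorem 7(a) is $O(|\Sigma|/N)$ for every source. For the uniform source on $n$ letters it is $Ce^{-(1-\xi)N/n}$. The exponent cannot be improved beyond $N/n$, since a fraction of about $e^{-N/n}$ of the letters never occurs.

For the uniform source we can also locate the point at which the alignment becomes recoverable.

THEOREM 8. *Fix $\alpha>0$ and $0<\xi\le\frac14$. Let $p$ be uniform on $n\to\infty$ letters, and let $\langle p,f\rangle$ be $2\alpha$-balanced.*

*(a) If $N\ge(\frac12+\xi)n\ln n$, a polynomial-time learner finds the true padding and a consistent fine morphism w.h.p.*

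*(b) If $n\le N\le(\frac12-\xi)n\ln n$, and $f$ is first composed with a uniformly random permutation of $\Sigma$, then every algorithm, efficient or not, finds the true padding with probability $o(1)$.*

*Proof.* (a) For large $n$ we have $(1-\xi/4)N/n\ge(\frac12+\xi/4)\ln N$ at the smallest permitted $N$. The inequality persists because $N/\ln N$ increases. Apply Theorem 7(b) with $\xi/4$ in place of $\xi$.

(b) Call an odd $t<N$ *ambiguous* for a padding $z$ if $x_t$ and $x_{t+1}$ each occur only once in $x$, and exactly one of $z_t,z_{t+1}$ is $\varepsilon$. For the true padding this has probability $\omega=2\kappa(1-\kappa)(1-2/n)^{N-2}$. The expected number of ambiguous $t$ is thus $\Omega(n^{2\xi})$.

Two given $t$ are both ambiguous with probability at most $(2\kappa(1-\kappa))^2(1-4/n)^{N-4}\le(1+o(1))\omega^2$. By Chebyshev's inequality, w.h.p. at least $n^\xi$ of them are ambiguous.

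Given $\langle x,y\rangle$, the permutation is uniform among those consistent with the data. Exchanging the images of $x_t$ and $x_{t+1}$ at an ambiguous $t$ preserves consistency and changes the padding. A padding with $k$ ambiguous positions is therefore one of $2^k$ equally likely paddings. Any guess succeeds with probability at most $2^{-n^\xi}+o(1)$. □

Every letter occurs w.h.p. once $(N-n\ln n)/n\to\infty$. By Theorem 7(b) the learner then returns $f$ itself. It needs no more text for this than is needed to see each letter once.

## 4. Conclusions and directions for further research

In the worst case, the missing alignment turns a trivial problem into an NP-complete one. On balanced random instances it costs at most an arbitrarily small fraction of the data and a constant factor in the error. Alternating between alignment and estimation achieves this, provided that the resolution is increased gradually. The results are asymptotic, and we have not tried to make the constants or the running time practical.

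### 4.1. Context

Scanners with wider windows become fine morphisms over an alphabet of letter tuples (Jansche, 2004). Consecutive tuples overlap, so the resulting source is not memoryless, and Theorem 7 does not cover it. An extension would need a replacement for the conditional independence used in Theorem 3.

### 4.2. Consistency on short texts

Below the threshold of Theorem 8 the true padding cannot be identified, but some consistent morphism might still be easy to find. Theorem 7(a) yields one that is correct on most letters. Whether exact consistency can be reached in polynomial time from $O(n)$ letters is open.

### 4.3. Heuristics

Our learner differs from the usual heuristics in two respects. It starts with coarse alignments, and it never lets a position supply evidence about itself. The proofs use both features. It would be useful to know whether ordinary expectation maximization succeeds on equally short texts without them.
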